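# THE GREEDY PARALLEL METHOD FOR TWO NONEXPANSIVE MAPPINGS HAS NO UNIFORM RATE OF ASYMPTOTIC REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the greedy parallel method for finitely many nonexpansive mappings of a Hilbert space with a common fixed point. The method evaluates all the mappings and takes an averaged step, with a constant averaging parameter, along the largest displacement. Its residuals are known to be square summable. We prove that no stronger upper bound holds. For each value of the parameter there is one pair of mappings on $\ell^2$ whose residuals dominate, term by term, any prescribed square summable sequence when the starting point is chosen suitably. Thus, in contrast to the cyclic method, the last iterate has no uniform rate of asymptotic regularity. Halpern anchoring does not restore such a rate for any step sizes with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. We also show that positive error bounds force the residuals of all bounded inexact orbits of the unanchored method to vanish if and only if the bounds are summable.

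**Keywords.** Greedy control; Common fixed point; Asymptotic regularity; Halpern iteration; Nearly nonexpansive mappings.

## 1. Introduction

Let $H$ be a real Hilbert space and let $T_1,\dots,T_N:H\to H$ be nonexpansive mappings with a common fixed point $x^\dagger$. The *residual* of a point $x$ is
$$d(x)=\max_{1\le i\le N}\|x-T_ix\|.$$
Throughout the paper, $\beta\in(0,1)$ is fixed, $\lambda=1-\beta$ and $S_i=\beta I+\lambda T_i$. The *greedy parallel method* is
$$x_{n+1}=S_{i_n}x_n,\qquad\text{where } \|x_n-T_{i_n}x_n\|=d(x_n).\tag{1.1}$$
In 1954, Agmon [1] used this selection rule for linear inequalities. It has since become a standard alternative to cyclic selection; see, e.g., [2, 4, 5].

In 2018, Tuyen [13] gave a cyclic method for strongly monotone variational inequalities over common fixed points of sequences of nearly nonexpansive mappings. In 2020, Tuyen, Quy and Trang [14] replaced the cyclic sweep by greedy selection and obtained convergence under fewer conditions on the parameters. For the operator $x\mapsto x-u$ on $H$ and constant averaging, their theorem reads as follows.

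**Theorem 1.1.** [14, Theorem 3.1] *Suppose that $\|T_{i,n}x-T_{i,n}x'\|\le\|x-x'\|+a_{i,n}$ for all $x,x'\in H$, that $T_{i,n}\to T_i$ uniformly on bounded sets, and that the families $\{T_{i,n}\}$ and $\{T_i\}$ have the same nonempty set of common fixed points. Assume that*
$$\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\tag{1.2}$$
*and that $a_{i,n}/\alpha_n\to0$. Let $i_n$ maximize $\|x_n-T_{i,n}x_n\|$ and put*
$$x_{n+1}=\alpha_nu+(1-\alpha_n)(\beta x_n+\lambda T_{i_n,n}x_n).\tag{1.3}$$
*Then $\{x_n\}$ converges strongly to the common fixed point nearest to $u$.*

The experiments in [14] favour the greedy method over the cyclic one. This raises the question of what speed greedy selection guarantees. The distance to the solution can decay arbitrarily slowly under either rule, even for projections onto subspaces (see [4]), so the quantity to estimate is the residual. By a *uniform rate of asymptotic regularity* we mean a sequence $r_n\to0$, depending only on $N$ and the parameters of the method, such that $d(x_n)\le r_n$ whenever $x_0$ and the anchor $u$, if there is one, lie within distance $1$ of a common fixed point.

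**Remark 1.1.** Uniform rates exist in the neighbouring situations.

i) For $N=1$, the rate of (1.1) is $O(n^{-1/2})$; see [7].

ii) The cyclic method has the rate $O(n^{-1/4})$. See Reich and Zalas [12, Theorem 3.2] for projections, and Lemma 2.2 below.

iii) Unrelaxed greedy projection onto convex sets is the subgradient method with Polyak's step for the largest distance to the sets. It has the rate $O(n^{-1/4})$ by a theorem of Zamani and Glineur [15].

For general mappings, Fejér monotonicity gives
$$\sum_{n=0}^\infty d(x_n)^2\le\frac{\|x_0-x^\dagger\|^2}{\beta\lambda}\tag{1.4}$$
along (1.1). This bounds the smallest of the first $n$ residuals by $O(n^{-1/2})$, but gives no rate for $d(x_n)$ itself.

In this paper, we prove that (1.4) is the only upper bound, already for $N=2$ and for every $\beta\in(0,1)$. Our results are the following.

i) A nonnegative sequence lies below the residuals of some orbit of (1.1) if and only if it is square summable. One pair of mappings on $\ell^2$ serves for all sequences, and no ties occur in the selection (Theorem 3.1).

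ii) No step sizes satisfying (1.2) give (1.3) a uniform rate of asymptotic regularity, even when $T_{i,n}=T_i$ (Theorem 3.2).

iii) With errors bounded by $\delta_n>0$, all bounded greedy orbits have vanishing residuals if and only if $\sum\delta_n<\infty$ (Theorem 4.1). For the cyclic method, $\delta_n\to0$ is enough.

The first statement has the same form as the de Leeuw–Katznelson–Kahane theorem on Fourier coefficients of continuous functions [9].

Section 2 contains elementary estimates. In Section 3, we show that five additional coordinates can force the greedy rule to follow a prescribed sequence of blocks of indices. We then construct one such sequence under which a linear system can produce a large residual at any chosen time. Section 4 treats inexact iterations, nearly nonexpansive mappings and monotone operators.

## 2. Preliminaries

Complex spaces are regarded as real Hilbert spaces, and $\mathrm i$ is the imaginary unit. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $\beta$. Replacing each $T_i$ by $x\mapsto R^{-1}T_i(Rx)$ divides orbits and residuals by $R$; we call this *rescaling*. We use the identity
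$$\|(1-t)x+tx'\|^2=(1-t)\|x\|^2+t\|x'\|^2-t(1-t)\|x-x'\|^2.\tag{2.1}$$
The three lemmas below are standard.

**Lemma 2.1.** *Let $T$ be nonexpansive with $T0=0$, and put $r=\|x-Tx\|$. Then*

a) $\|\beta x+\lambda Tx\|^2\le\|x\|^2-\beta\lambda r^2$;

b) $\|tx-T(tx)\|^2\le r\|x\|+r^2$ *for* $t\in[0,1]$.

*Proof.* Part a) follows from (2.1). For b), apply (2.1) to $T(tx)$ and $T(tx)-x$, whose norms are at most $t\|x\|$ and $(1-t)\|x\|+r$. The resulting bound is $2t(1-t)r\|x\|+tr^2$. ☐

Part a) gives (1.4). The next lemma is needed only for comparison; compare [12, Section 3].

**Lemma 2.2.** *Let $N=2$, $U=S_2S_1$ and $\|x-x^\dagger\|\le R$. Then*
$$d(x)^2\le CR\|x-Ux\|,\qquad d(U^nx)\le CR(n+1)^{-1/4}.$$
*Moreover, $d(x_n)\to0$ for every bounded sequence with $x_{n+1}-Ux_n\to0$.*

*Proof.* Put $x'=S_1x$ and $Q=\|x-T_1x\|^2+\|x'-T_2x'\|^2$. Then $d(x)^2\le5Q$ and $\|x-Ux\|^2\le2Q$. By Lemma 2.1 a),
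$$\beta\lambda Q\le\|x-x^\dagger\|^2-\|Ux-x^\dagger\|^2\le2R\|x-Ux\|.$$
This proves the first estimate. It also shows that the nonincreasing numbers $\|U^nx-U^{n+1}x\|^2$ have sum at most $CR^2$, which gives the second. Finally, $x_{n+k}-U^kx_n\to0$ for each fixed $k$, and $d$ is $2$-Lipschitz. Hence $\limsup_n d(x_n)=O(k^{-1/4})$ for every $k$. ☐

**Lemma 2.3.** *Let $E$ be a finite interval of integers.*

a) *If $0<|t|\le\pi$, then $|\sum_{j\in E}e^{\mathrm itj}|\le\pi/|t|$.*

b) *If the sums of the scalars $c_j$ over all subintervals of $E$ have modulus at most $Q$, then*
$$\Big|\sum_{j\in E}c_jh_j\Big|\le Q\Big(\max_{j\in E}|h_j|+\sum_{j,j+1\in E}|h_{j+1}-h_j|\Big).$$

These follow from the geometric sum formula and summation by parts.

## 3. Main results

From now on $N=2$, and the mappings are indexed by $\sigma\in\{+1,-1\}$, written $\pm$. We treat the anchored and unanchored methods together.

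**Algorithm 3.1.** Given $x_0,u\in H$ and $\{\alpha_n\}\subset[0,1)$, choose $i_n$ to maximize $\|x_n-T_ix_n\|$ and put
$$x_{n+1}=\alpha_nu+(1-\alpha_n)S_{i_n}x_n,\qquad n\ge0.$$

For a positive integer $m$, consider the words
$$W_+=(+)^{2m}(-)^m(+-)^m,\qquad W_-=(-)^{2m}(+)^m(+-)^m,$$
where powers denote repetition. They have length $5m$ and sums $m$ and $-m$. A *schedule* is an infinite concatenation $\{\sigma_n\}_{n\ge0}$ of these words, in any order.

We first construct a system in $\mathbb R^4$ that is compatible with every schedule. The parameter $\eta$ will later cancel the influence of the remaining coordinates on the greedy choice.

**Proposition 3.1.** *There are an integer $m$, numbers $\kappa,q\in(0,1)$, a point $v_*\in\mathbb R^4$ and Lipschitz mappings $f_\pm:\mathbb R^4\times[0,\kappa]\to\mathbb R^4$, depending only on $\beta$, with the following properties.*

a) *The mapping $\tilde f_\sigma(v,\eta)=v+\lambda^{-1}(f_\sigma(v,\eta)-v)$ is $q$-Lipschitz in $v$.*

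b) *Let $\{\sigma_j\}$ be a schedule, $v_0=v_*$, and $|v_{j+1}-f_{\sigma_j}(v_j,0)|\le\kappa^2$ for $j<n$. Then $|v_n|\le1$ and, for all $\eta,\eta'\in[0,\kappa]$,*
$$|f_{\sigma_n}(v_n,\eta)-v_n|^2-\eta^2\ge|f_{-\sigma_n}(v_n,\eta')-v_n|^2-\eta'^2.\tag{3.1}$$

*Proof.* Put $g=(\sqrt5-1)/2$, so that $g^2+g=1$, and let
$$\rho=g^{1/m},\qquad\kappa=1-\rho,\qquad\nu\in[\kappa^{2/3},2\kappa^{2/3}].$$
We take $m$ large, and all asymptotic notation in this proof refers to $m\to\infty$. Thus $m\kappa$ tends to a positive limit, $\kappa=o(\nu)$ and $\nu^2=o(\kappa)$. The value of $\nu$ is fixed in Step 3. We write $v=(y,\tau,w)\in\mathbb R\times\mathbb R\times\mathbb C$.

**Step 1. Reference values.** Let $\sigma_0,\dots,\sigma_{5m-1}$ be the letters of $W_+$ or $W_-$. Set
$$\bar y_0=0,\qquad \bar y_{j+1}=\rho\bar y_j+\kappa\sigma_j\quad(j<3m).$$
For $W_+$ we get $\bar y_{2m}=1-g^2=g$ and $\bar y_{3m}=g^2-(1-g)=0$. For $W_-$ the signs are reversed. For $3m\le j\le5m$, let $\bar y_j$ take the values $0,\kappa,0,\dots,\kappa,0$. The numbers $|\bar y_j|$ and $\sigma_j\bar y_j$ are the same for both words.

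Let $\bar\tau_j$ be the unique solution of
$$\bar\tau_{j+1}=\rho\bar\tau_j+\tfrac\kappa4|\bar y_j|,\qquad\bar\tau_{5m}=\bar\tau_0.$$
Then $0\le\bar\tau_j\le1/4$ and $|\bar\tau_{j+1}-\bar\tau_j|\le\kappa/4$. Since $|\bar y_j|\ge g^2$ for $m\le j\le2m$, we have $\bar\tau_{3m}\ge g^5/4$. Also $\bar\tau_0=g^2\bar\tau_{3m}+O(\kappa)$. Hence
$$\bar\tau_{3m}-\bar\tau_0\ge g^6/4-O(\kappa)>1/75.$$
Put $\tau_*=(\bar\tau_0+\bar\tau_{3m})/2$, $\delta=1/200$ and
$$s(y,\tau)=\tfrac\kappa8\max\{0,\ \delta-|y|-|\tau-\tau_*|\}.$$

The number $|\bar y_j|$ increases by at least $g^2\kappa>\kappa/4$ at each of the first $2m$ steps. It decreases by at least $\kappa$ at each of the next $m$ steps. Therefore $|\bar\tau_j-\bar\tau_0|\le|\bar y_j|$ for $j\le2m$, and $|\bar\tau_j-\bar\tau_{3m}|\le|\bar y_j|$ for $2m\le j\le3m$. It follows that
$$|\bar y_j|+|\bar\tau_j-\tau_*|\ge1/150>\delta\qquad(0\le j\le3m).\tag{3.2}$$
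So $\bar s_j=s(\bar y_j,\bar\tau_j)$ vanishes for $j\le3m$.

In the remaining steps $\bar\tau_j$ crosses the interval $[\tau_*-\delta/2,\tau_*+\delta/2]$. It lies in this interval for at least $4\delta/\kappa-1$ indices, and there $\bar s_j\ge\frac\kappa8(\frac\delta2-\kappa)$. Thus $\sum_j\bar s_j\ge\delta^2/8$. The solution of
$$\bar r_{j+1}=\rho\bar r_j+\bar s_j,\qquad\bar r_{5m}=\bar r_0$$
is the same for both words. It satisfies $2r\le\bar r_j\le\delta/8$, where $r=g^5\delta^2/16$ is an absolute constant.

**Step 2. The mappings.** Let $\hat y$ be the point of $[-1,1]$ nearest to $y$. Define $\theta=\theta_\sigma(y,|w|,\eta)\in(0,\pi)$ by
$$2\rho(\cos\nu-\cos\theta)=\frac{\eta^2+2\kappa^2\sigma\hat y}{\max\{|w|,r\}^2}.\tag{3.3}$$
The right side is $O(\kappa^2)=o(\nu^2)$, so $\theta$ is well defined and $\theta=\nu+o(\nu)$. Since $1/\sin\theta=O(1/\nu)$, we have, uniformly and wherever the derivatives exist,
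$$|\theta-\nu|+|w|\,|\nabla_v\theta|=O(\kappa^2/\nu)=o(\kappa),\qquad |w|\,|\partial_\eta\theta|=O(\kappa/\nu).\tag{3.4}$$
Set
$$f_\sigma(v,\eta)=\Big(\rho y+\kappa\sigma,\ \ \rho\tau+\tfrac\kappa4|y|,\ \ \rho e^{\mathrm i\sigma\theta}w+e^{\mathrm i\sigma\nu/2}s(y,\tau)\Big).$$
This mapping is Lipschitz. By (3.4), it differs from the linear mapping $v\mapsto\rho(y,\tau,e^{\mathrm i\sigma\nu}w)$ by a term whose Lipschitz constant in $v$ is at most
$$\kappa/4+\sqrt2\,\kappa/8+o(\kappa)\le\kappa/2.$$
Thus $f_\sigma$ is $(1-\kappa/2)$-Lipschitz in $v$. Moreover,
$$|1+\lambda^{-1}(\rho e^{\pm\mathrm i\nu}-1)|=1-\kappa/\lambda+O(\nu^2).$$
So the Lipschitz constant of $\tilde f_\sigma$ in $v$ is at most $1-\kappa/(2\lambda)+o(\kappa)<1$. This proves a).

**Step 3. A reference orbit.** Put $\psi_0=-\nu/2$ and
$$\psi_{j+1}=\psi_j+\sigma_j\theta_{\sigma_j}(\bar y_j,\bar r_j,0)\qquad(j<3m).$$
For the word $W_\pm$ we obtain $\psi_{3m}-\psi_0=\pm\Psi(\nu)$, with one continuous function $\Psi$. By (3.4), $\Psi(\nu)=m\nu+o(1)$. Since $m\kappa^{2/3}\to\infty$, we can fix $\nu$ so that $\Psi(\nu)\in2\pi\mathbb Z$. For $3m\le j\le5m$, we then let $\psi_j$ alternate between $-\nu/2$ and $\nu/2$ modulo $2\pi$.

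Put $\bar v_j=(\bar y_j,\bar\tau_j,\bar r_je^{\mathrm i\psi_j})$. For both words, this sequence begins and ends at the same point, which we call $v_*$. For $j<3m$ we have $\bar v_{j+1}=f_{\sigma_j}(\bar v_j,0)$. For $3m\le j<5m$ we have $\psi_j=-\sigma_j\nu/2$ and $|\bar y_j|\le\kappa$, so (3.3) gives $\theta-\nu=O(\kappa^3/\nu)$. The error in the first coordinate is at most $\kappa^2$. Hence, for all $j$,
$$|\bar v_{j+1}-f_{\sigma_j}(\bar v_j,0)|=O(\kappa^2).$$

Concatenating these loops gives a reference sequence for every schedule. Under the hypothesis of b),
$$|v_{j+1}-\bar v_{j+1}|\le(1-\kappa/2)|v_j-\bar v_j|+O(\kappa^2).$$
Therefore $|v_n-\bar v_n|=O(\kappa)$, uniformly in $n$ and in the schedule. In particular, $|v_n|\le1$, and the last coordinate of $v_n$ has modulus at least $r$.

**Step 4. Proof of (3.1).** Write $v_n=(y,\tau,w)$, $w=|w|e^{\mathrm i\psi}$ and $s=s(y,\tau)$. By (3.3),
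$$|\rho e^{\mathrm i\sigma\theta}-1|^2|w|^2=|\rho e^{\mathrm i\nu}-1|^2|w|^2+\eta^2+2\kappa^2\sigma y.$$
The squared displacement of the first coordinate is $\kappa^2(1+y^2)-2\kappa^2\sigma y$. Consequently,
$$|f_\sigma(v_n,\eta)-v_n|^2-\eta^2=Q+2s|w|\chi_\sigma,$$
where $Q$ depends on neither $\sigma$ nor $\eta$, and
$$\chi_\sigma=\rho\cos(\psi+\sigma\theta-\sigma\nu/2)-\cos(\psi-\sigma\nu/2).$$
If $n$ is one of the first $3m$ positions of a word, then $s=0$ by (3.2) and Step 3, and (3.1) is an equality. Otherwise $\psi=-\sigma_n\nu/2+o(\nu)$, and
$$\chi_{\sigma_n}-\chi_{-\sigma_n}=(1+\rho)(1-\cos\nu)+o(\nu^2)>0$$
uniformly in $\eta,\eta'$. This proves b). ☐

We fix the objects of Proposition 3.1 and make the mappings homogeneous. Let $\Pi$ be the metric projection onto the unit ball of $\mathbb R^4$. For $b>0$ and $0\le\eta\le\kappa b$, put
$$G_\sigma(v,b,\eta)=b\,\tilde f_\sigma(\Pi(v/b),\eta/b),\qquad G_\sigma(v,0,0)=0.$$
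For $0<b\le b'$ we have
$$b\,|\Pi(v/b)-\Pi(v/b')|\le b'-b,\qquad b\,|\eta/b-\eta'/b'|\le|\eta-\eta'|+\kappa(b'-b).$$
Since $\tilde f_\sigma$ is Lipschitz and bounded on the relevant compact set, there is $C_0$ such that
$$|G_\sigma(v,b,\eta)-G_\sigma(v',b',\eta')|\le q|v-v'|+C_0(|b-b'|+|\eta-\eta'|).\tag{3.5}$$
Put $\Lambda=1+2C_0^2/(1-q^2)$. Fix $0<\gamma\le\min\{\kappa,\lambda,1/4\}$ so small that
$$|t^{-1}f_\sigma(v,\eta)-f_\sigma(v,0)|\le\kappa^2\quad\text{if }|v|\le1,\ \ 0\le\eta\le\gamma,\ \ |t-1|\le2\gamma.\tag{3.6}$$

We call linear operators $A_+,A_-,B$ on a Hilbert space $Z$ an *admissible system* if $B$ is injective, $\|B\|\le1$ and
$$\|A_\pm z\|\le\gamma\|Bz\|,\qquad\langle A_\pm z,z\rangle\ge\Lambda\|Bz\|^2\qquad(z\in Z).\tag{3.7}$$
In this case $\|I-A_\pm\|\le1$. Orthogonal sums of admissible systems are admissible. For $0<b\le\gamma/\Lambda$, the scalars $B=b$ and $A_\pm=\Lambda b^2$ form an admissible system on $\mathbb R$, denoted by $Z(b)$.

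**Proposition 3.2.** *Fix an admissible system on $Z$, a schedule $\{\sigma_j\}$ and a sequence $\{\alpha_j\}\subset[0,1)$. There are nonexpansive mappings $T_\pm$ on $Z\oplus\mathbb R^4\oplus\mathbb R$, each with the unique fixed point $0$, which have the following property. Let $z_0,u\in Z$, $z_0\ne0$, and*
$$z_{j+1}=\alpha_ju+(1-\alpha_j)(I-A_{\sigma_j})z_j.\tag{3.8}$$
*Suppose that*
$$\alpha_j\|Bu\|\le\gamma(1-\alpha_j)\|Bz_j\|\qquad(j<n).\tag{3.9}$$
*Run Algorithm 3.1 with anchor $(u,0,0)$ from $x_0=(z_0,\|Bz_0\|v_*,1)$. Then $\sigma_j$ is the unique greedy choice for each $j\le n$, and $d(x_n)\ge\|A_+z_n\|$.*

*Proof.* Put $t_0=1$, $t_{j+1}=(1-\alpha_j)(1-\lambda/2)t_j$ and $F_\sigma=\{0\}\cup\{t_j:\sigma_j=\sigma\}$. Define
$$T_\sigma(z,v,t)=\Big(z-\lambda^{-1}A_\sigma z,\ \ G_\sigma(v,\|Bz\|,\|A_{-\sigma}z\|),\ \ \tfrac t2+\tfrac14\operatorname{dist}(t,F_\sigma)\Big).$$
Let $\Delta$ denote the difference of a quantity at two points. By (3.7),
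$$\|\Delta z-\lambda^{-1}A_\sigma\Delta z\|^2\le\|\Delta z\|^2-(2\Lambda-1)\|B\Delta z\|^2.$$
By (3.5) and the Cauchy–Schwarz inequality,
$$|\Delta G_\sigma|^2\le\big(q|\Delta v|+2C_0\|B\Delta z\|\big)^2\le|\Delta v|^2+\frac{4C_0^2}{1-q^2}\|B\Delta z\|^2.$$
The last component is a $3/4$-contraction fixing $0$. Hence $T_\sigma$ is nonexpansive and fixes $0$. At any fixed point $A_\sigma z=0$, which forces $z=0$ and then $v=0$. Also $t=0$.

Write $b_j=\|Bz_j\|$. By (3.7)–(3.9),
$$|b_{j+1}-(1-\alpha_j)b_j|\le2\gamma(1-\alpha_j)b_j\qquad(j<n),\tag{3.10}$$
so $b_0,\dots,b_n$ are positive. We show by induction that $x_j=(z_j,b_jv_j,t_j)$, where $v_0,\dots,v_j$ satisfy the hypothesis of Proposition 3.1 b).

Assume this at step $j$, and put $\eta_\sigma=\|A_{-\sigma}z_j\|/b_j\le\gamma$. Since $|v_j|\le1$, the first two components of $S_\sigma x_j$ are $(I-A_\sigma)z_j$ and $b_jf_\sigma(v_j,\eta_\sigma)$. Their contribution to $\|x_j-S_\sigma x_j\|^2$ equals
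$$\|A_+z_j\|^2+\|A_-z_j\|^2+b_j^2\big(|f_\sigma(v_j,\eta_\sigma)-v_j|^2-\eta_\sigma^2\big).$$
By (3.1), this is maximal for $\sigma=\sigma_j$. The last component of $x_j-T_\sigma x_j$ equals $t_j/2$ for $\sigma=\sigma_j$, and lies in $[t_j/4,t_j/2)$ for $\sigma=-\sigma_j$. Thus $\sigma_j$ is the unique greedy choice. If $j<n$, the next iterate has the required form with
$$v_{j+1}=\frac{(1-\alpha_j)b_j}{b_{j+1}}f_{\sigma_j}(v_j,\eta_{\sigma_j}),$$
and (3.6), (3.10) complete the induction. Finally, $d(x_n)\ge\lambda^{-1}\|A_+z_n\|$. ☐

Next we choose the schedule. It will contain, on each block of length $8^k$, a frequency that the nearby blocks do not share. Put $P=16000$ and, for integers $k\ge9$ and $p\ge0$,
$$I_{k,p}=[p8^k,(p+1)8^k)\cap\mathbb Z,\qquad\omega_{k,p}=2\pi\big(P+(p\bmod P)\big)4^{-k}\in(0,1].$$

**Proposition 3.3.** *There is a schedule such that, for all $k\ge9$, $p\ge0$ and every interval of integers $E\subset\bigcup_{|p'-p|<P}I_{k,p'}$,*
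$$\Big|\sum_{j\in E}\sigma_je^{\pm\mathrm i\omega_{k,p}j}-\frac{|E\cap I_{k,p}|}{2k^2}\Big|\le C6^k.\tag{3.11}$$

*Proof.* Set $\mu_j^l=\cos(\omega_{l,p'}j)$ for $j\in I_{l,p'}$, and $\mu_j=\sum_{l\ge9}l^{-2}\mu_j^l$. Then $|\mu_j|\le1/5$.

We round $\mu$ to a schedule as in first-order sigma-delta quantization [8]. At each multiple $n$ of $5m$, append $W_+$ if $\sum_{j<n}(\mu_j-\sigma_j)\ge0$, and append $W_-$ otherwise. By induction, these sums lie in $[-2m,2m]$. Hence all partial sums of $\mu_j-\sigma_j$ are bounded by $C$.

Write $\omega=\omega_{k,p}$. By conjugation it suffices to treat the sign $+$. The variation of $e^{\mathrm i\omega j}$ on $E$ is at most $\omega|E|\le C2^k$. By Lemma 2.3 b), replacing $\sigma_j$ by $\mu_j$ changes the sum by at most $C2^k$. It remains to estimate $\Sigma_l=\sum_{j\in E}\mu_j^le^{\mathrm i\omega j}$.

**Case 1.** $l\le2k/3$. The sequence $\mu^l$ has sum zero on each block $I_{l,p'}$, so its partial sums are bounded by $C4^l$. Lemma 2.3 b) gives $|\Sigma_l|\le C4^l2^k\le C2^{7k/3}$.

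**Case 2.** $l>2k/3$. The interval $E$ meets at most $C(1+8^{k-l})$ blocks $I_{l,p'}$. For each of them other than $I_{k,p}$,
$$c\,4^{-\min\{k,l\}}\le|\omega\pm\omega_{l,p'}|\le2.$$
By Lemma 2.3 a), each such block contributes at most $C4^{\min\{k,l\}}$. Their total is at most $C8^k2^{-l}\le C2^{7k/3}$ if $l<k$, and at most $C4^k$ if $l\ge k$. The block $I_{k,p}$ contributes $\frac12|E\cap I_{k,p}|+O(4^k)$ to $\Sigma_k$.

Summing with the weights $l^{-2}$ and using $2^{7/3}<6$ gives (3.11). ☐

This schedule is fixed for the rest of the section. For an admissible system, write
$$\Phi(n,l)=(I-A_{\sigma_{n-1}})\cdots(I-A_{\sigma_l}),\qquad\Phi(n,n)=I.$$
We now carry a vector, with little loss, from a coordinate where the residual is small to one where it is large. Transport through successive coordinate planes is familiar from Hundal's example [10]. Here each rotation is driven by a resonant frequency, as in averaging methods of quantum control [6].

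**Proposition 3.4.** *There are constants $k_0,M,c_1>0$, depending only on $\beta$, with the following property. For all integers $K\ge k_0$ and $n\ge3\cdot8^K$, there are a finite-dimensional admissible system and unit vectors $e,e'$ with $\|Be\|=M4^{-K}$ such that*

a) $\|\Phi(n,l)e-e'\|\le1/4$ *whenever $l\ge0$ and $3\cdot8^K\le n-l\le2000\cdot8^K$;*

b) $\|A_+z\|\ge c_1$ *whenever $\|z\|\le1$ and $\langle z,e'\rangle\ge1/4$.*

*Proof.* The integer $k_0\ge12$ is chosen last, and the constants $C$ do not depend on it. For $k_0\le k\le K$, put $p_k=\lfloor n/8^k\rfloor-2$, $I_k=I_{k,p_k}$ and $\omega_k=\omega_{k,p_k}$. Then
$$I_k\subset(n-3\cdot8^k,\ n-8^k).$$
Let $Z$ be the complex space with orthonormal basis $e_{k_0-1},\dots,e_K$. Let $J_k$ send $e_k$ to $e_{k-1}$, send $e_{k-1}$ to $-e_k$, and annihilate the other basis vectors. Define
$$De_k=\exp\Big(\mathrm i\sum_{k<h\le K}\omega_h\Big)e_k,\qquad Be_k=M4^{-k}e_k,\qquad J=\sum_{k=k_0}^K\pi k^28^{-k}J_k,$$
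$$A_\sigma=I-D-\sigma J+\Lambda B^2.$$
Since $D$ is unitary and $J$ is skew-adjoint, $\langle A_\sigma z,z\rangle\ge\Lambda\|Bz\|^2$. Since $\sum_{h>k}\omega_h\le C4^{-k}$ and $k^28^{-k}\le C4^{-k}$, there is an absolute constant $C_1$ with
$$\|A_\sigma z\|\le(C_1/M+\Lambda\|B\|)\|Bz\|.$$
Take $M=2C_1/\gamma$ and require $\Lambda M4^{1-k_0}\le\gamma/2$. The system is then admissible.

Set $e=e_K$ and $e'=D^ne_{k_0-1}$. Under the hypotheses of b),
$$\|A_+z\|\ge\langle A_+z,z\rangle\ge\|Bz\|^2\ge(M4^{-k_0})^2=:c_1.$$

To prove a), consider the operators
$$R_j=D^{-j-1}(I-A_{\sigma_j})D^j=I+X_j+Y_j,$$
where
$$X_j=\sigma_jD^{-j}JD^j,\qquad Y_j=(D^{-1}-I)X_j-\Lambda D^{-1}B^2.$$
We have $\|R_j\|\le1$. Since $De_K=e_K$, we also have $\Phi(n,l)e=D^nR_{n-1}\cdots R_le_K$. On the span of the vectors $e_h$ with $h\ge k-2$,
$$\|X_jz\|\le Ck^28^{-k}\|z\|,\qquad\|Y_jz\|\le C16^{-k}\|z\|.\tag{3.12}$$

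Cut $[l,n)$ at the points $n-8^k$, $k_0<k\le K$. This gives consecutive intervals $E_K,\dots,E_{k_0}$ with
$$I_k\subset E_k\subset[n-2000\cdot8^k,\ n).$$
We claim that the ordered product of the $R_j$ over $E_k$ sends $e_k$ to within $Ck^4(3/4)^k$ of $e_{k-1}$.

Fix $k$. Let $\bar X_j=\frac\pi28^{-k}J_k$ for $j\in I_k$, and $\bar X_j=0$ otherwise. Put
$$\phi_j=\tfrac\pi28^{-k}|I_k\cap[0,j)|,\qquad\zeta_j=\cos\phi_j\,e_k+\sin\phi_j\,e_{k-1}.$$
During $E_k$, the vector $\zeta_j$ moves from $e_k$ to $e_{k-1}$, and
$$\|\zeta_j+\bar X_j\zeta_j-\zeta_{j+1}\|\le C64^{-k}.$$

The matrix entries of $X_j$ acting on $e_k$ and $e_{k-1}$ have the form $\pm\pi h^28^{-h}\sigma_je^{\mp\mathrm i\omega_hj}$ with $|h-k|\le1$. By the choice of $P$, estimate (3.11) applies to each of these frequencies on every subinterval of $E_k$. Its main term gives the corresponding entry of $\sum\bar X_j$, because $E_k$ does not meet $I_h$ for $h\ne k$. The sequences $\cos\phi_j$ and $\sin\phi_j$ are monotone and bounded. Lemma 2.3 b) therefore shows that the vectors
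$$\xi_j=\sum_{j'\in E_k,\ j'<j}(X_{j'}-\bar X_{j'})\zeta_{j'}$$
satisfy $\|\xi_j\|\le Ck^2(3/4)^k$. They lie in the span of the $e_h$ with $h\ge k-2$. For $j\in E_k$,
$$R_j(\zeta_j+\xi_j)-(\zeta_{j+1}+\xi_{j+1})=(\zeta_j+\bar X_j\zeta_j-\zeta_{j+1})+X_j\xi_j+Y_j(\zeta_j+\xi_j).$$
By (3.12), this has norm at most $Ck^48^{-k}(3/4)^k$. There are at most $2000\cdot8^k$ steps, $\|R_j\|\le1$, and $\xi_j=0$ at the first step. Adding these errors and the final value of $\|\xi_j\|$ proves the claim.

Applying the claim successively gives
$$\|\Phi(n,l)e-e'\|\le C\sum_{k\ge k_0}k^4(3/4)^k,$$
which is at most $1/4$ for large $k_0$. ☐

**Theorem 3.1.** *For every $\beta\in(0,1)$ there are a constant $C$ and nonexpansive mappings $T_\pm:\ell^2\to\ell^2$, each with the unique fixed point $0$, which have the following property. For every nonzero square summable sequence $\varepsilon_n\ge0$, there is a point $x_0$ with $\|x_0\|\le1+C(\sum_n\varepsilon_n^2)^{1/2}$ such that the iteration (1.1) has no ties and*
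$$d(x_n)\ge\varepsilon_n\qquad\text{for all }n\ge0.$$
*Conversely, if a nonnegative sequence lies below the residuals of an orbit of (1.1), for any nonexpansive mappings with a common fixed point, then it is square summable.*

*Proof.* The converse is (1.4). For the first assertion, we choose for each $n$ a finite-dimensional admissible system $Z_n$ and a unit vector $e^{(n)}\in Z_n$ such that
$$\|A_+\Phi(n,0)e^{(n)}\|\ge c,\tag{3.13}$$
with $c$ independent of $n$. If $n\ge3\cdot8^{k_0}$, use Proposition 3.4 with $3\cdot8^K\le n<24\cdot8^K$ and $l=0$. For the finitely many other $n$, use $Z(\gamma/\Lambda)$ and $e^{(n)}=1$.

Apply Proposition 3.2 to $Z=\bigoplus_nZ_n$, the fixed schedule and $\alpha_j=0$. The space $Z\oplus\mathbb R^5$ is isometric to $\ell^2$, and the mappings do not depend on $\{\varepsilon_n\}$. Take
$$z_0=c^{-1}\sum_n\varepsilon_ne^{(n)}.$$
Condition (3.9) holds trivially, and $\|x_0\|^2\le1+2\|z_0\|^2$. The component of $z_n$ in $Z_n$ is $c^{-1}\varepsilon_n\Phi(n,0)e^{(n)}$. Hence $d(x_n)\ge\|A_+z_n\|\ge\varepsilon_n$ by (3.13). ☐

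**Corollary 3.1.** *The mappings of Theorem 3.1 have the following properties.*

i) *There is $R$ such that, for every $n$, some orbit without ties satisfies $\|x_0\|\le R$ and $d(x_n)\ge1$.*

ii) *For every positive sequence $r_n\to0$, some orbit satisfies $\limsup_n d(x_n)/r_n=\infty$.*

*Proof.* For i), take the sequence with $\varepsilon_n=1$ and all other terms zero. For ii), choose increasing indices $n_k$ with $r_{n_k}\le4^{-k}$, put $\varepsilon_{n_k}=2^{-k}$, and let the other terms vanish. ☐

By rescaling, (1.1) has no uniform rate of asymptotic regularity. The same holds for every $N\ge2$, since identity mappings can be added to the family. We now turn to the anchored method.

**Theorem 3.2.** *For every $\beta\in(0,1)$ there is $c>0$ with the following property. Let $\{\alpha_n\}$ satisfy (1.2) and let $n_0$ be given. Then there are a finite-dimensional Hilbert space, two nonexpansive mappings on it with the unique fixed point $0$, points $x_0,u$ in its unit ball, and $n\ge n_0$, such that Algorithm 3.1 has no ties up to step $n$ and $d(x_n)\ge c$.*

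*Proof.* Divide the nonnegative integers into consecutive blocks on each of which the sum of the $\alpha_j$ lies in $[3,4)$. Their lengths tend to infinity, so infinitely many blocks are at least as long as all their predecessors. Take such a block, other than the first, which lies beyond $n_0$ and has large length $L$.

Choose $K$ with $3\cdot8^K\le L/40<24\cdot8^K$. The block contains $40$ disjoint intervals of length $3\cdot8^K$. On one of them, say $[n-3\cdot8^K,n)$, the sum of the $\alpha_j$ is at most $1/10$.

Let $Z'$, $e$, $e'$ be given by Proposition 3.4 for these $K$ and $n$, and put $b=M4^{-K}$. In the admissible system $Z'\oplus Z(b)\oplus Z(\gamma/\Lambda)$, take
$$z_0=(e,1,1),\qquad u=(e,1,0).$$
Write the solution of (3.8) as $z_j=(z_j',h_j,h_j')$.

We first check (3.9). We have $\|Bu\|=\sqrt2\,b$ and
$$0\le1-h_{j+1}\le(1-\alpha_j)(1-h_j+\Lambda b^2).$$
All blocks up to time $n$ have length at most $L$. Hence, for $j\le n$,
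$$1-h_j\le\Lambda b^2\sum_{l<j}\prod_{l\le l'<j}(1-\alpha_{l'})\le3\Lambda b^2L\le C2^{-K}.$$
For large $L$ this gives $\|Bz_j\|\ge b/2$, so (3.9) holds whenever $\alpha_j\le\gamma/4$. Only finitely many indices fail this inequality. For each of them, $\|Bz_j\|\ge(\gamma/\Lambda)h_j'$, and this positive number does not depend on $L$. Since $b\to0$ as $L\to\infty$, condition (3.9) holds for all $j<n$ when $L$ is large.

Next,
$$z_n'=\sum_{l=0}^np_l\Phi(n,l)e,$$
where the weights $p_l\ge0$ have sum $1$ and satisfy
$$p_0+\dots+p_l=\prod_{l\le j<n}(1-\alpha_j).$$
The indices $l\le n-3\cdot8^K$ have total weight at least $9/10$. Let $l_0$ be the first index of the block preceding the chosen one. The indices $l\le l_0$ have total weight at most $e^{-3}<1/20$, and $n-l_0\le2L<2000\cdot8^K$. Thus the indices covered by Proposition 3.4 a) have total weight at least $3/4$. Consequently,
$$\|z_n'\|\le1,\qquad\langle z_n',e'\rangle\ge\tfrac34\cdot\tfrac34-\tfrac14>\tfrac14.$$
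Propositions 3.2 and 3.4 b) give $d(x_n)\ge c_1$. The starting point and the anchor have norm less than $3$, so rescaling proves the theorem with $c=c_1/3$. ☐

**Remark 3.1.** The anchored cyclic method $x_{n+1}=\alpha_nu+(1-\alpha_n)Ux_n$ does have a uniform rate when $\alpha_n=1/(n+2)$. For $x_0=u$, Lieder [11] proved that $\|x_n-Ux_n\|\le2\|u-x^\dagger\|/(n+1)$. Changing the starting point moves $x_n$ by at most $\|x_0-u\|/(n+1)$. Lemma 2.2 then gives $d(x_n)=O(n^{-1/2})$.

## 4. Applications

**4.1. Inexact iterations.** Given numbers $\delta_n>0$, call $\{x_n\}$ an *inexact greedy orbit* if
$$\|x_{n+1}-S_{i_n}x_n\|\le\delta_n,\qquad\|x_n-T_{i_n}x_n\|=d(x_n).$$
The selection remains exact, and only the step is perturbed.

**Theorem 4.1.** *For $\beta\in(0,1)$ and a positive sequence $\{\delta_n\}$, the following are equivalent.*

i) $\sum_n\delta_n<\infty$.

ii) *For every pair of nonexpansive mappings of a Hilbert space with a common fixed point, every bounded inexact greedy orbit satisfies $d(x_n)\to0$.*

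*If i) fails, the mappings of Theorem 3.1 have a bounded inexact greedy orbit with $d(x_n)\ge1$ for infinitely many $n$.*

*Proof.* The implication from i) to ii) is the usual quasi-Fejér argument. By Lemma 2.1 a) and boundedness,
$$\|x_{n+1}-x^\dagger\|^2\le\|x_n-x^\dagger\|^2-\beta\lambda\,d(x_n)^2+O(\delta_n),$$
so the residuals are square summable.

Now let $\sum\delta_n=\infty$, and take $R$ from Corollary 3.1 i). By (1.4), an orbit in that statement has a residual of size $O(n^{-1/2})$ before time $n$. Hence there are points $x$ with $\|x\|\le R$ and arbitrarily small $d(x)$ whose exact greedy orbits later reach a residual of at least $1$.

Suppose the inexact orbit has been constructed up to $x_k=0$; initially $k=0$. Choose $l>k$ with $\sum_{k\le j<l}\delta_j\ge2R$. By Lemma 2.1 b), we can choose $x$ as above so that $d\le\frac12\min_{k\le j<l}\delta_j$ on the whole segment $[0,x]$. Move along this segment from $x_k=0$ to $x_l=x$ with $\|x_{j+1}-x_j\|\le\delta_j/2$. These are valid inexact steps, because
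$$\|x_{j+1}-S_{i_j}x_j\|\le\|x_{j+1}-x_j\|+d(x_j)\le\delta_j.$$
From $x$, take exact steps until the residual is at least $1$. Then direct each error towards the origin, so that $\|x_{j+1}\|\le\max\{0,\|x_j\|-\delta_j\}$. The orbit returns to $0$ after finitely many steps. Repeating this construction gives the required orbit, which stays in the ball of radius $R$. ☐

**4.2. Sequences of nearly nonexpansive mappings.** The condition $a_{i,n}/\alpha_n\to0$ in Theorem 1.1 cannot be weakened to boundedness of this ratio, even if one asks only for vanishing residuals.

**Corollary 4.1.** *Let $\beta\in(0,1)$ and let $\{\alpha_n\}$ satisfy (1.2). There are two sequences of mappings on $\ell^2$ satisfying all hypotheses of Theorem 1.1, except that $a_{i,n}=\alpha_n$, for which (1.3) with $u=0$ generates a bounded sequence with $\limsup_n d(x_n)>0$.*

*Proof.* Take the orbit of Theorem 4.1 with $\delta_n=\alpha_n$. Replace its zero terms by sufficiently small nonzero vectors. The result is an inexact greedy orbit with error bounds $3\alpha_n$.

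Let $T_{i,n}$ agree with $T_i$ except at $x_n$. Define $T_{i_n,n}x_n$ so that (1.3) produces $x_{n+1}$. Since the orbit is bounded and $\sup_n\alpha_n<1$, this changes $T_{i_n}x_n$ by at most $C'\alpha_n$, with $C'$ independent of $n$. Move the value of the other mapping towards $x_n$ by $2C'\alpha_n$, stopping if it reaches $x_n$. Then either $i_n$ is the unique greedy choice, or both mappings fix $x_n$. In both cases (1.3) follows the given orbit.

The modified mappings converge uniformly to $T_i$, have $0$ as their only common fixed point, and are nearly nonexpansive with constants $2C'\alpha_n$. Rescaling by $2C'$ completes the proof. ☐

For these same mappings, the cyclic method of [13] with anchor $0$ satisfies $\|x_{n+1}\|\le(1-\alpha_n)(\|x_n\|+2\alpha_n)$. It is therefore bounded, and $x_{n+1}-Ux_n\to0$. Its residuals tend to zero by Lemma 2.2.

**4.3. Common null points of monotone operators.** If $T:H\to H$ is nonexpansive, then $(I+T)/2$ is the resolvent of a maximal monotone operator whose zeros are the fixed points of $T$; see [3, Chapter 23]. Theorem 3.1 with $\beta=1/2$, applied to $\{2\varepsilon_n\}$, gives the following statement about the greedy proximal point method.

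**Corollary 4.2.** *There are two maximal monotone operators on $\ell^2$, each with the unique zero $0$, which have the following property. For every square summable sequence $\varepsilon_n\ge0$, there is a starting point such that the iteration which always applies the resolvent with the larger displacement has no ties and satisfies*
$$\|x_{n+1}-x_n\|\ge\varepsilon_n\qquad\text{for all }n\ge0.$$
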